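# A Mehrotra-type algorithm below the square-root bound for symmetric positive definite linear complementarity problems with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a linear complementarity problem of dimension $n$ with an arbitrary symmetric positive definite matrix, and reverse each complementary pair of sign constraints independently with probability $1/2$. We prove that a Mehrotra-type predictor-corrector algorithm solves the resulting problem in $O(n^{3/8})$ expected iterations, up to factors logarithmic in $n$, the condition number, the size of the data and the accuracy. No starting point is required, and the usual square-root bound holds for every choice of signs. The expected number of iterations is polylogarithmic when almost all principal submatrices are well conditioned, as they are for Wishart matrices. For $P$-matrices in $P_*(\kappa)$ and a given nearly central start, we obtain a bound in terms of random Schur complements. The proofs use an orthogonality relation between the central points of the $2^n$ orthants.

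**Keywords:** interior-point algorithm, linear complementarity problems, Mehrotra-type algorithm, average-case complexity, sign-invariant model.

## 1. Introduction

Algorithms derived from Mehrotra's predictor-corrector method [1] take far fewer iterations than their analysis predicts. Polynomial variants for linear optimization (LO) were given by Salahi, Peng and Terlaky [2]. Zhou, Zhang and Huang [3] studied a variant for $P_*(\kappa)$ linear complementarity problems (LCPs). Their iteration bound is linear in $n$, yet they observe about twenty iterations on random symmetric problems with $n=1000$.

The best general bounds for LCPs grow like $\sqrt n$ [4]. Ma, Végh and Vladu [5] recently improved the dependence on $\kappa$, but not the exponent of $n$. For LO, redundant Klee–Minty cubes show that this exponent is essentially sharp for central path following [6]. Vladu [7] obtained the exponent $1/3$ in the special case of symmetric $M$-matrices.

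It is therefore natural to ask whether typical problems are easier. Mizuno, Todd and Ye [8] anticipated factors $n^{1/4}$ and $\log n$ by treating the subspace met at each iteration as freshly random. This is a heuristic, since the iterates depend on the data. Rigorous analyses of random LO models gave $O(\sqrt n\log n)$ and $O(n\log n)$ iterations [9, 10]. For pivoting methods, the classical average-case results [11, 12] use the *sign-invariant model*, in which the data are fixed and only the directions of the inequalities are random. Dedieu, Malajovich and Shub [13] bounded the average total curvature of the central path in this model. To our knowledge, no iteration bound below $\sqrt n$ has been established in it.

We prove such a bound for all symmetric positive definite LCPs. Let $K$ bound the condition number and let $L$ be the logarithmic accuracy factor. The expected number of iterations is
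$$O\big(n^{3/8}\log^2(nK)\,L\big)$$
by Theorem 3.2. Under a condition on typical principal submatrices it is $O(L\log^2n)$ by Theorem 3.3. Theorem 3.1 treats nonsymmetric $P$-matrices from a given nearly central start. Each iteration uses one factorization and $O(\log n)$ right-hand sides, in exact arithmetic. The algorithm repeats Mehrotra's corrector as in [14], with a truncation in the spirit of [15].

The analysis attaches to the central point of each orthant a unit vector indexed by the subsets of $\{1,\dots,n\}$. These $2^n$ vectors are orthonormal. A related orthogonality for critical points of hyperplane arrangements appears in the work of Varchenko [16]. Here it converts an average over nonlinear paths into an average over principal submatrices.

Section 2 describes the model and the algorithm. Section 3 proves the bounds. Section 4 applies them to the two matrix families tested in [3], and Section 5 lists what remains open.

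Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, $e$ is the all-ones vector and $X=\operatorname{diag}(x)$. Products, quotients and logarithms of vectors are componentwise, and $\|\cdot\|$ is the Euclidean or spectral norm. For $A\subseteq[n]$, $M_A$ is the principal submatrix, $\det M_\emptyset=1$ and $x^A=\prod_{k\in A}x_k$. We write $A+k=A\cup\{k\}$ and $A-k=A\setminus\{k\}$, and $A\oplus k$ is the symmetric difference of $A$ and $\{k\}$. All implied constants are absolute.

## 2. The algorithm

We consider the problem
$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge0,\tag{1}$$
where $M$ is a $P$-matrix, that is, all its principal minors are positive. Every such matrix belongs to $P_*(\kappa)$ for some $\kappa\ge0$ [4]. This means that
$$x^TMx\ge-4\kappa\sum_i\max\{x_i(Mx)_i,0\}\qquad\text{for all }x.$$
For positive definite matrices we take $\kappa=0$. An $\epsilon$-solution is a pair $(x,s)\geq0$ with $s=Mx+q$ and $x^Ts\le\epsilon$.

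For $\sigma\in\{\pm1\}^n$ and $\Sigma=\operatorname{diag}(\sigma)$, *instance $\sigma$* is problem (1) with data $(\Sigma M\Sigma,\Sigma q)$. If $M$ is symmetric, it amounts to minimizing $\frac12x^TMx+q^Tx$ over the orthant with signs $\sigma$. The uniform average over $\sigma$ is denoted by $\mathbb E_\sigma$.

For a smooth family of $P$-matrices $M(t)$ and vectors $q(t)$, $0\le t\le t_*$, the equation
$$x\,(M(t)x+q(t))=e\tag{2}$$
has a unique positive solution $x(t)$, which is smooth in $t$ [4]. We use two families.

The *central family* is
$$M(t)=M,\qquad q(t)=q/\sqrt{\mu},\qquad \mu=\mu_0\exp(-2t),\qquad t_*=\tfrac12\log(2n\mu_0/\epsilon).\tag{3}$$
Here $\sqrt\mu\,x(t)$ is the usual $\mu$-center of (1).

The *initial family* is used when $M$ is symmetric and scaled so that $I/K\preceq M\preceq I$. It is
$$M(t)=(1-\theta)M+\theta I,\qquad q(t)=0,\qquad \theta=\Big(1+\frac1K\Big)\exp(-t)-\frac1K,\tag{4}$$
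with $t_*=\log(1+K)$. Thus $x(0)=e$ and $M(t_*)=M$.

Put
$$\delta=\frac1{4\sqrt{1+\kappa}},\qquad J=\lceil\log_2(100\sqrt n)\rceil,$$
and let $[u]$ be the vector $u$ with its entries truncated to $[-\delta,\delta]$. An *iteration from $x>0$ with target $t$* sets $s=e/x$ and $z^0=0$. For $j=0,\dots,J$ it solves
$$M(t)\Delta x^j-\Delta s^j=s-M(t)x-q(t),\qquad s\Delta x^j+x\Delta s^j=z^j,\tag{5}$$
and updates
$$u^j=s\Delta x^j,\qquad v^j=x\Delta s^j,\qquad z^{j+1}=-[u^j][v^j].\tag{6}$$
The first system is the predictor. Without truncation, $z^{j+1}$ would be Mehrotra's term $-\Delta x^j\Delta s^j$. The iteration is *accepted* if
$$\max\{\|u^J\|_\infty,\|v^J\|_\infty\}\le\delta/2.$$

**Algorithm 1**

**Input:** a family $(M(t),q(t))$, $0\le t\le t_*$, and a point $x>0$.

1. Divide $[0,t_*]$ into $\lceil t_*\rceil$ equal intervals and put them in a list.
2. While the list is nonempty, remove its leftmost interval $[t',t'']$ and perform an iteration from $x$ with target $t''$.
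   - If it is accepted, record $(x^+,s^+)=(x+\Delta x^J,s+\Delta s^J)$ and set $x:=x^+$.
   - Otherwise, put the two halves of $[t',t'']$ in the list.
3. Return the last recorded pair.

For the central family, the returned pair is multiplied by $\sqrt{\epsilon/(2n)}$.

For symmetric $M$, the *two-phase algorithm* first applies Algorithm 1 to (4) from $x=e$. From the resulting point it then applies Algorithm 1 to (3), with
$$\mu_0=10^4(1+K\|q\|^2).$$

## 3. Complexity analysis

We first bound the number of iterations in terms of the relative speed
$$\nu(t)=\|\dot x(t)/x(t)\|_\infty .$$
We then estimate the average of this speed over all orthants.

For a vector $x$ without zero entries, put $B=XMX$ and $H=(I+B)^{-1}$. If $v=Bu$ and $z=u+v$, then $u_iv_i=(Xu)_i(MXu)_i$ and $u_iv_i\le z_i^2/4$. The $P_*(\kappa)$ property therefore gives
$$u^Tv\ge-\kappa\|z\|^2,\qquad \|u\|^2+\|v\|^2\le(1+2\kappa)\|z\|^2.\tag{7}$$
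We call $x$ *close* to $x'$ if $\|\log x-\log x'\|_\infty\le\delta/20$.

**Lemma 3.1.** *Consider an iteration from $x$ with target $t''$.*

(i) *If it is accepted, then $(x^+,s^+)>0$, $s^+=M(t'')x^++q(t'')$, $x^+s^+\le2e$ and $\|\log x^+-\log x(t'')\|_\infty\le\delta/50$.*

(ii) *It is accepted if $x$ is close to $x(t')$ and $\int_{t'}^{t''}\nu\le\delta/4$.*

**Proof.** Let two right-hand sides $z,z'$ in (5) produce $(u,v)$ and $(u',v')$. By (7),
$$\|[u][v]-[u'][v']\|\le\delta(\|u-u'\|+\|v-v'\|)\le\delta\sqrt{2+4\kappa}\,\|z-z'\|\le\tfrac12\|z-z'\|.$$
Hence (6) has a unique fixed point $z^*$, and $\|z^*\|\le\delta^2\sqrt n$. The corresponding vectors $u^*,v^*$ satisfy
$$\max\{\|u^J-u^*\|,\|v^J-v^*\|\}\le\sqrt{1+2\kappa}\;2^{-J}\delta^2\sqrt n\le\delta/100.\tag{8}$$

(i) By (8), the entries of $u^*,v^*$ have modulus at most $0.51\delta$, so they are not truncated. Thus $(e+u^*)(e+v^*)=e$, which gives $x(e+u^*)=x(t'')$. Since $x^+=x(e+u^J)$ and $s^+=s(e+v^J)$, the claims follow from (5), (8) and $\delta\le1/4$.

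(ii) Put $u=x(t'')/x-e$ and $v=x/x(t'')-e$. Their entries have modulus at most $\exp(0.3\delta)-1\le0.32\delta$. They solve (5) with $z=-uv$, so they equal $u^*,v^*$. Now apply (8). □

**Lemma 3.2.** (i) *On the central family, $\dot x/x=e-2He$.*

(ii) *On the initial family, write $M(t)=F^TF$ with $F$ square, and put $y=Fx$. There is a symmetric matrix $G$, independent of $x$, such that $\|G\|\le1$ and*
$$\dot x=2(M(t)+X^{-2})^{-1}F^TGy.$$

(iii) *On both families, $\nu(t)\le\sqrt{(1+4\kappa)n}$.*

(iv) *The second phase of the two-phase algorithm starts close to the point $x(0)$ of (3).*

**Proof.** Differentiating $M(t)x+q(t)=e/x$ gives
$$(M(t)+X^{-2})\dot x=-\dot Mx-\dot q.$$

On the central family, $X\dot q=Xq(t)=e-Be$, and (i) follows. Inequality (7) with $z=e$ gives $\|e-2He\|^2\le(1+4\kappa)n$.

On the initial family,
$$0\preceq-\dot M=(\theta+1/K)(I-M)\preceq2M(t),$$
so $-\dot M=2F^TGF$ with $\|G\|\le1$. This proves (ii). Here $B$ is symmetric positive definite, so $\|HXF^T\|^2=\|HBH\|\le1/4$. Since $\|y\|^2=n$, we get $\|\dot x/x\|\le\sqrt n$, which completes (iii).

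For (iv), move the constant term in (2) linearly from $0$ to $q/\sqrt{\mu_0}$ in unit time. The relative speed is at most
$$\|HXq\|/\sqrt{\mu_0}\le\tfrac12\sqrt K\|q\|/\sqrt{\mu_0}\le1/200=\delta/50.$$
Lemma 3.1(i) now gives the claim. □

**Lemma 3.3.** *On either family, if the input is close to $x(0)$, then Algorithm 1 stops after*
$$O\Big(\min\Big\{(1+\kappa)\sqrt n\,\lceil t_*\rceil,\ \ \lceil t_*\rceil+\sqrt{1+\kappa}\,\log((1+\kappa)n)\int_0^{t_*}\nu\Big\}\Big)$$
*iterations. On the central family it produces an $\epsilon$-solution.*

**Proof.** By Lemma 3.1(i), the current point is always close to $x(t')$. By Lemma 3.1(ii), the integral of $\nu$ over a rejected interval exceeds $\delta/4$. By Lemma 3.2(iii), such an interval is longer than $1/W$, where $W=32(1+\kappa)\sqrt n$.

Thus rejections occur on at most $1+\log_2W$ levels of bisection, and there are at most $2W\lceil t_*\rceil$ of them. Intervals on the same level do not overlap, so each level contains at most $(4/\delta)\int_0^{t_*}\nu$ rejections. The number of iterations is $\lceil t_*\rceil$ plus twice the number of rejections. The last assertion follows from Lemma 3.1(i). □

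Now fix $t$ and abbreviate $M(t),q(t)$ to $M,q$. The positive solution of (2) for instance $\sigma$ is $\Sigma x_\sigma$, where $x_\sigma$ is the solution of $x(Mx+q)=e$ with signs $\sigma$. The relative speeds of $\Sigma x_\sigma$ and $x_\sigma$ coincide, and the formulas in Lemma 3.2(i) and (ii) hold for every $x_\sigma$.

For $x=x_\sigma$ define
$$Z=\det(I+XMX)=\sum_{A\subseteq[n]}(x^A)^2\det M_A,\qquad \psi_\sigma(A)=x^A\sqrt{\det M_A/Z}.$$

**Lemma 3.4.** *For every $P$-matrix $M$ and every $q$, the $2^n$ vectors $\psi_\sigma$ form an orthonormal basis. In particular,*
$$\mathbb E_\sigma\,\psi_\sigma\psi_\sigma^T=2^{-n}I.$$

**Proof.** They are unit vectors in a space of dimension $2^n$. Let $x,x'$ be the solutions in two different orthants. Then
$$M(x-x')=e/x-e/x'=-(x-x')/(xx').$$
Thus $x-x'$ is a nonzero null vector of $I+\operatorname{diag}(xx')M$. Consequently
$$0=\det\big(I+\operatorname{diag}(xx')M\big)=\sum_Ax^A(x')^A\det M_A,$$
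which is the required orthogonality. □

We will write each component of $\dot x/x$ as a quadratic form in $\psi=\psi_\sigma$ whose coefficients do not depend on $\sigma$.

For distinct $i,k\notin A$, let $\begin{pmatrix}a&b\\ b'&a'\end{pmatrix}$ be the Schur complement of $M_A$ in $M_{A+i+k}$, with the indices in the order $i,k$. Put
$$c(i,k,A)=\frac b{\sqrt{aa'}},\qquad \omega(i,k,A)=1-\frac{bb'}{aa'}>0.$$
The determinant formula for Schur complements gives
$$\psi(A)\psi(A+i+k)=\sqrt\omega\;\psi(A+i)\psi(A+k).\tag{9}$$
Call the triple $(i,k,A)$ *tight* if $\omega<1/4$, and *loose* otherwise.

Given $T\subseteq[n]$, two indices are on the *same side* if both or neither belong to $T$. Otherwise they are on *opposite sides*. For arbitrary real coefficients $\gamma(i,k,A)$ define
$$Q_i^\gamma(\psi)=\sum_{k\ne i}\ \sum_{A\not\ni i,k}\gamma(i,k,A)\,\psi(A+i)\psi(A+k)$$
and
$$\tau_\gamma(T)=\max_i\Bigg(\sum_{\substack{k\neq i\text{ on the same side}\\ \text{loose}}}\frac{\gamma^2}\omega+\sum_{\substack{k\text{ on the opposite side}\\ \text{tight}}}\gamma^2\Bigg).\tag{10}$$
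In (10), all quantities refer to the triple $(i,k,T-i-k)$. The uniform average over $T\subseteq[n]$ is denoted by $\mathbb E_T$.

We use the matrix Khintchine inequality [17]. For symmetric matrices $Y_k$, independent uniform signs $\varepsilon_k$ and an integer $p\ge1$, it states that
$$\mathbb E\operatorname{tr}\Big(\sum_k\varepsilon_kY_k\Big)^{2p}\le(2p-1)^p\operatorname{tr}\Big(\sum_kY_k^2\Big)^p.\tag{11}$$

**Lemma 3.5.** *If $\gamma$ does not depend on $\sigma$, then*
$$\mathbb E_\sigma\max_i|Q_i^\gamma(\psi_\sigma)|=O\Big(\sqrt{\log n\cdot\mathbb E_T\tau_\gamma(T)}\Big).$$

**Proof.** Fix $i$ and write $\tau=\tau_\gamma$. By (9), each loose term equals $(\gamma/\sqrt\omega)\psi(A)\psi(A+i+k)$. Rewrite it in this form and leave the tight terms unchanged. Every term now has the form $\alpha\,\psi(T)\psi(T')$ with $T'=T\oplus i\oplus k$. The number $\alpha^2$ is the $k$-th summand in (10) for the index $i$, both at $T$ and at $T'$.

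For each nonzero term, name its two sets so that $\tau(T)\ge\tau(T')$. Place $\alpha/\sqrt{\tau(T)}$ in position $(T,T')$ of a matrix $D_k$. With $D=D^{(i)}=\sum_{k\ne i}D_k$ we have
$$Q_i^\gamma(\psi)=\langle\sqrt\tau\,\psi,D\psi\rangle.\tag{12}$$
Each $D_k$ has at most one nonzero entry in each row and column. Hence $\sum_kD_kD_k^T$ and $\sum_kD_k^TD_k$ are diagonal. Since $\tau(T)\ge\tau(T')$, definition (10) shows that both are at most $I$.

Given signs $\varepsilon_k$, let $U$ be the diagonal matrix with entries $\prod_{k\in T-i}\varepsilon_k$. Then
$$UDU=\sum_k\varepsilon_kD_k,$$
so every signed sum has the same singular values as $D$. Applying (11) to $Y_k=\begin{pmatrix}0&D_k\\ D_k^T&0\end{pmatrix}$ gives $\operatorname{tr}(D^TD)^p\le(2p)^p2^n$. Jensen's inequality and Lemma 3.4 yield
$$\mathbb E_\sigma\|D\psi_\sigma\|^{2p}\le\mathbb E_\sigma\,\psi_\sigma^T(D^TD)^p\psi_\sigma\le(2p)^p.$$
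Taking $p=\lceil\log n\rceil$, we obtain
$$\mathbb E_\sigma\max_i\|D^{(i)}\psi_\sigma\|^2\le2p\,n^{1/p}=O(\log n).$$
Lemma 3.4 also gives $\mathbb E_\sigma\|\sqrt\tau\,\psi_\sigma\|^2=\mathbb E_T\tau(T)$. The result follows from (12) and the Cauchy–Schwarz inequality. □

Let $\bar\tau(M)=\mathbb E_T\tau_c(T)$ be the average of (10) for $\gamma=c$. It depends only on $M$.

**Theorem 3.1.** *Let $M$ be a $P$-matrix in $P_*(\kappa)$, let $q\in\mathbb R^n$ and $0<\epsilon\le n\mu_0$, and put $L=\log(2n\mu_0/\epsilon)$. For each instance $\sigma$, run Algorithm 1 on the central family with this $\mu_0$, from a point close to $x(0)$. It finds an $\epsilon$-solution in $O((1+\kappa)\sqrt n\,L)$ iterations for every $\sigma$, and the average number of iterations is*
$$O\Big(\sqrt{(1+\kappa)\big(1+\bar\tau(M)\log n\big)}\ \log((1+\kappa)n)\,L\Big).$$

**Proof.** We have $Z=\sum_A\det B_A$ and $H_{ik}=Z^{-1}\partial Z/\partial B_{ki}$. For $k=i$ this gives
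$$H_{ii}=\sum_{A\not\ni i}\psi(A)^2\in[0,1].$$
For $k\ne i$, the Schur complement formula shows that the derivative of $\det B_{A+i+k}$ with respect to $B_{ki}$ is $-x_ix_kb\det B_A$. Hence
$$H_{ik}=-\frac1Z\sum_{A\not\ni i,k}x_ix_k\,b\det B_A=-\sum_{A\not\ni i,k}c(i,k,A)\psi(A+i)\psi(A+k).\tag{13}$$
By Lemma 3.2(i), on the central family
$$\nu\le1+2\max_i|Q_i^c(\psi)|.\tag{14}$$
Apply Lemma 3.5 at each $t$, integrate over $t$, and use Lemma 3.3. □

For the rest of this section $M=F^TF$ is symmetric, with $I/K\preceq M\preceq I$. Every matrix in (4) satisfies the same bounds. Let $f_1,\dots,f_n$ be the columns of $F$. Write the component of $f_k$ orthogonal to $\operatorname{span}\{f_j:j\in A-k\}$ as
$$\sqrt{a_k(A)}\,g_k(A),\qquad\|g_k(A)\|=1.$$
The number $a_k(A)=\det M_{A+k}/\det M_{A-k}$ lies in $[1/K,1]$ and is nonincreasing in $A$. For distinct $i,k\notin A$,
$$c=\langle g_i(A),g_k(A)\rangle,\qquad\omega=1-c^2=\frac{a_k(A+i)}{a_k(A)}=\frac{a_i(A+k)}{a_i(A)}.\tag{15}$$
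One Gram–Schmidt step gives
$$g_i(A+k)=\frac{g_i(A)-c\,g_k(A)}{\sqrt\omega},\qquad\langle g_i(A+k),g_k(A+i)\rangle=-c.\tag{16}$$

Let $N(T)$ be the block diagonal matrix formed by the Gram matrices of $\{g_k(T):k\in T\}$ and $\{g_k(T):k\notin T\}$. We call these its inner and outer blocks. Let $\vartheta(T)$ be the maximum over $i$ of the number of *tight partners* of $i$. These are the indices $k$ on the opposite side for which $(i,k,T-i-k)$ is tight. Put
$$\Lambda(M)=\mathbb E_T\big(\|N(T)\|+\vartheta(T)\big)\ge1.$$

**Lemma 3.6.** *For symmetric $M$, on both families,*
$$\mathbb E_\sigma\nu(t)=O\big(\sqrt{\Lambda(M(t))\log n}\big).$$

**Proof.** For any vector $w$, the sum of $\langle w,g_k(T)\rangle^2$ over one side of $T$ is at most $\|N(T)\|\|w\|^2$. By (15) and (16),
$$\tau_c(T)\le4\|N(T)\|+\vartheta(T).$$
Inequality (14) and Lemma 3.5 therefore settle the central family.

Consider the initial family at a fixed time, and write $M$ for $M(t)$. Differentiating $\log Z$ with respect to the entries of $M$, with $x$ fixed, gives
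$$(M+X^{-2})^{-1}=\sum_S\psi(S)^2M_S^{-1},$$
where $M_S^{-1}$ is padded with zeros. For $i\in S$, row $i$ of $M_S^{-1}F^T$ is the dual basis vector $g_i(S)^T/\sqrt{a_i(S)}$. Also $\psi(A+i)=x_i\sqrt{a_i(A)}\,\psi(A)$ for $i\notin A$. Lemma 3.2(ii) thus becomes
$$\frac{\dot x_i}{2x_i}=\sum_{A\not\ni i}\psi(A+i)\psi(A)\langle Gg_i(A),y\rangle.\tag{17}$$

We have $y=\sum_kx_kf_k$, and $\langle y,f_k\rangle=1/x_k$ because $q(t)=0$. Decomposing $y$ along $\operatorname{span}\{f_k:k\in A\}$ and its orthogonal complement gives
$$y=\sum_{k\in A}\frac{g_k(A)}{x_k\sqrt{a_k(A)}}+\sum_{k\notin A}x_k\sqrt{a_k(A)}\,g_k(A).$$
Equivalently, $\psi(A)y=\sum_k\psi(A\oplus k)g_k(A)$.

Substitute this into (17). The terms with $k=i$ have total modulus at most $1$. By (9), the other terms sum to $Q_i^\gamma(\psi)$, where
$$\gamma=\langle Gp,r\rangle+\sqrt\omega\,\langle Gp',r\rangle$$
and
$$p=g_i(A),\qquad r=g_k(A),\qquad p'=g_i(A+k),\qquad r'=g_k(A+i).$$
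These coefficients do not depend on $\sigma$, and $|\gamma|\le2$.

By (16), $p=(p'+cr')/\sqrt\omega$ and $r=(r'+cp')/\sqrt\omega$. We obtain two expressions for $\gamma$:
$$\gamma=2\langle Gp,r\rangle-c\langle Gr,r\rangle=\omega^{-1}\langle G(p'+cr'),r'+cp'\rangle+\langle Gp',r'+cp'\rangle.$$
Use the first if $i,k\notin T$ and the second if $i,k\in T$. For a loose triple, both give
$$|\gamma|\le9\big(|\langle Gg_i(T),g_k(T)\rangle|+|\langle g_i(T),g_k(T)\rangle|\big).$$
Hence $\tau_\gamma(T)=O(\|N(T)\|+\vartheta(T))$, and Lemma 3.5 completes the proof. □

**Lemma 3.7.** *Every symmetric matrix with $I/K\preceq M\preceq I$ satisfies*
$$\Lambda(M)=O(n^{3/4}\log(nK)).$$

**Proof.** *The norm of $N(T)$.* We use the standard estimate for the total influence of a monotone function [18]. Put $\phi_k(T)=\log a_k(T)+\frac12\log K$, so that $|\phi_k|\le\frac12\log K$. By (15),
$$c(i,k,T-i-k)^2\le-\log\omega=\phi_k(T-i)-\phi_k(T+i).$$
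Moreover,
$$\sum_i\mathbb E_T\big(\phi_k(T-i)-\phi_k(T+i)\big)=2\,\mathbb E_T\big(\phi_k(T)(n-2|T|)\big)\le\sqrt n\log K.$$
The diagonal entries of $N(T)$ equal $1$, and its other entries are $0$ or $\pm c$. Its mean squared Frobenius norm is therefore at most $n+n^{3/2}\log K$. Hence
$$\mathbb E_T\|N(T)\|\le(n+n^{3/2}\log K)^{1/2}.$$

*Tight partners of indices in $T$.* Order $[n]$ uniformly at random. Let $S_l$ consist of the first $l$ indices, with $S_l=\emptyset$ for $l\le0$. Take an independent binomial variable $m$ with parameters $n$ and $1/2$. Then $T=S_m$ is uniform. Put $j=\lceil n^{1/4}\rceil$.

Call $k$ *stable* if $a_k(S_{m-j})\le2a_k(S_m)$. For each ordering, telescoping gives
$$\sum_{l=0}^n\log_2\frac{a_k(S_{l-j})}{a_k(S_l)}\le j\log_2K.$$
Each value of $m$ has probability at most $n^{-1/2}$. The expected number of unstable indices is thus at most $j\sqrt n\log_2K$.

Let $p_{il}$ be the conditional probability, given the first $l$ indices, that $a_i(S_{l+1})\le a_i(S_l)/2$. Let $\xi_{il}$ be the indicator of this event, and put $P_i=\sum_{l=0}^{n-1}p_{il}$. The conditional expectation of $2^{-\xi_{il}}\exp(p_{il}/2)$ is at most $1$. Also $\sum_l\xi_{il}\le\log_2K$ for every ordering. It follows that $\mathbb E\exp(P_i/2)\le K$, and Jensen's inequality gives
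$$\mathbb E\max_iP_i\le2\log(nK).$$

Suppose that $m\ge j$, that $i\in T$, and that $k\notin T$ is a stable tight partner of $i$. For $m-j\le l<m$,
$$a_k(S_l-i)\ge a_k(T-i)>4a_k(T)\ge2a_k(S_{m-j})\ge2a_k(S_l+i).$$
By the symmetry in (15), adding $k$ to $S_l$ would at least halve $a_i$. If $i$ has $d$ stable tight partners, then $p_{il}\ge d/n$ for these $j$ values of $l$. Hence $d\le nP_i/j$.

The expected maximum number of tight partners of an index in $T$ is therefore at most
$$j\sqrt n\log_2K+\frac{2n\log(nK)}j+n\Pr(m<j)=O(n^{3/4}\log(nK)).$$

*Tight partners of indices outside $T$.* Replace $M$ by $M^{-1}/K$ and $T$ by its complement. By Jacobi's identity for complementary minors, $a_k(T)$ becomes $1/(Ka_k(T))$. By (15), the tight pairs are unchanged, so the preceding bound applies. □

We can now prove the main result.

**Theorem 3.2.** *Let $M$ be any symmetric matrix with $I/K\preceq M\preceq I$. Let $q\in\mathbb R^n$ and $0<\epsilon<1$, and put*
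$$L=\log\frac{nK(2+\|q\|)}\epsilon.$$
*The two-phase algorithm finds an $\epsilon$-solution of every instance $\sigma$ in $O(\sqrt n\,L)$ iterations. The average number of iterations over the $2^n$ instances is*
$$O\big(n^{3/8}\log^2(nK)\,L\big).$$

**Proof.** Both families have $t_*=O(L)$, and their parameters do not depend on $\sigma$. Correctness and the first bound follow from Lemmas 3.2(iv) and 3.3. Lemmas 3.6 and 3.7 give
$$\mathbb E_\sigma\nu(t)=O(n^{3/8}\log(nK))$$
at every time in both phases. Integrate over $t$ and apply Lemma 3.3. □

A mild condition on $M$ removes the power of $n$. Let $\beta=\max_kM_{kk}$. Define $h(M)$ as the least $h\ge1$ such that $M_T\succeq(\beta/h)I$ for all but a fraction $n^{-2}$ of the sets $T$.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, the average number of iterations is also*
$$O\big(\sqrt{h(M)}\,L\log^2n\big).$$

**Proof.** Every matrix in (4) satisfies $h(M(t))\le h(M)$. By Lemmas 3.3 and 3.6, it suffices to prove $\Lambda(M)=O(h\log n)$, where $h=h(M)$.

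We use a standard sampling argument, as in [20]. The matrix Chernoff inequality [19] concerns independent positive semidefinite matrices of order $n$ and norm at most $r$. If their expected sum is at least $I/2$, then their sum is at least $I/4$ except with probability $n\exp(-1/(16r))$.

Put $\lambda=64\beta\log n$ and $V=FF^T+\lambda I$. Apply the inequality with $r=\beta/\lambda$ to the matrices $\mathbf 1_{k\in T}V^{-1/2}f_kf_k^TV^{-1/2}$, together with $\lambda V^{-1}$ divided into small deterministic summands. Except with probability $n^{-3}$,
$$\sum_{k\in T}f_kf_k^T+\lambda I\succeq V/4.$$
In that case
$$\sum_k\langle w,f_k\rangle^2\le3\lambda\|w\|^2\qquad\text{whenever }w\perp f_k\text{ for all }k\in T.\tag{18}$$

Call $T$ *good* if (18) holds and $M_T\succeq(\beta/h)I$. With probability $1-O(1/n)$, the set $T$ and all sets $T\oplus i$ are good. Assume this event. Then $a_k(T-i)\ge a_k(T)\ge\beta/h$ for all $i,k$. By (18), the outer blocks of $N(T)$ and $N(T-i)$ have norm at most $3\lambda h/\beta$.

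The inner block of $N(S)$ is $M_S^{-1}$ multiplied on both sides by $\operatorname{diag}(\sqrt{a_k(S)})$. Its norm is at most $h$ for $S=T$ and for $S=T+i$.

Each tight partner of $i$ gives an entry with square greater than $3/4$ in row $i$ of one of these blocks. The block is the outer block of $N(T-i)$ if $i\in T$, and the inner block of $N(T+i)$ otherwise. In a Gram matrix of unit vectors, the squared length of a row is at most the norm of the matrix. Thus
$$\|N(T)\|+\vartheta(T)=O(h\log n).$$
On the exceptional event this sum is at most $2n$, which contributes $O(1)$ to the average. □

## 4. Examples

The test problems of [3] have $q\ge0$ and are solved by $x=0$. We keep their matrices, allow an arbitrary vector $q$, and apply random signs. The data and $\epsilon$ are rescaled so that $M\preceq I$, which does not change $h(M)$.

**Example 4.1.** Let $M$ be tridiagonal, with $2$ on the diagonal and $-1$ next to it. Except with probability $n^{-2}$, every run of consecutive indices in $T$ has length $O(\log n)$. A run of length $l$ gives a block with least eigenvalue $2-2\cos(\pi/(l+1))$. Thus $h(M)=O(\log^2n)$, and Theorem 3.3 gives $O(L\log^3n)$ iterations on average.

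More generally, let $M$ be any tridiagonal $P$-matrix in $P_*(\kappa)$. Formula (13) holds for every $x$ without zero entries, and $|H_{ik}|^2\le1+2\kappa$ by (7). Let the entries of $x$ tend to infinity on $A$ and to zero outside $A+i+k$. Choose $x_i^2=1/a$ and $x_k^2=2/(a'(1+\omega))$. In the limit we obtain
$$c^2\le8(1+2\kappa)(1+\omega),$$
so every summand of $\tau_c$ is $O(1+\kappa)$. Also $c=0$ unless all indices strictly between $i$ and $k$ lie in $A$. Hence $\bar\tau(M)=O((1+\kappa)\log n)$. From a nearly central start, Theorem 3.1 gives
$$O\big((1+\kappa)L\log^2((1+\kappa)n)\big)$$
iterations on average, whatever the condition number of $M$.

**Example 4.2.** Let $M=RR^T$, where the entries of the $n\times n$ matrix $R$ are independent and uniform on $[0,1]$. Write $R=\frac12ee^T+Y$.

The least singular value of the rows of $R$ indexed by $T$ is at least that of the corresponding rows of $Y$ with the row $e^T$ appended. Multiply the columns of the latter matrix by independent random signs. This preserves its singular values and makes its entries independent, symmetric and bounded, with variance at least $1/12$. By [21], such a matrix with $n$ columns and at most $2n/3$ rows has least singular value $\Omega(\sqrt n)$, except with exponentially small probability.

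Since $\beta\le n$, Markov's inequality applied to the fraction of exceptional sets $T$ gives $h(M)=O(1)$ with probability $1-\exp(-\Omega(n))$.

The distance of a given row of $R$ from the span of the others is at most $\eta$ with probability at most $2\eta\sqrt n$. To see this, condition on all entries except the one in that row corresponding to the largest coordinate of a unit normal to the span. Taking $\eta=n^{-5/2}$ gives $n^{-6}I\preceq M\preceq n^2I$ with probability $1-O(1/n)$.

Consequently, with probability $1-O(1/n)$ over $R$, the following holds for every $q$. The number of iterations of the two-phase algorithm, averaged over the signs, is
$$O\Big(\log^2n\,\log\frac{n(2+\|q\|)}\epsilon\Big).$$
The same argument, without the appended row, applies to standard normal entries, that is, to Wishart matrices. In that case the sign changes leave the distribution of $M$ unchanged.

## 5. Concluding remarks

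For every symmetric positive definite LCP, random signs reduce the iteration bound of the two-phase algorithm from order $n^{1/2}$ to order $n^{3/8}$ on average, up to logarithmic factors that include the condition number. By conditioning on the data up to signs, the same bound holds for any sign-invariant distribution of such problems with given bounds on $K$ and $\|q\|$.

We do not know whether the exponent $3/8$ is optimal. Lemma 3.7 uses symmetry, so no comparable bound is claimed for all monotone LCPs or for the skew-symmetric problems arising from LO. The results also depend on the truncated, repeated corrector (6). It remains open whether they hold for the single corrector and longest-step rule of [3].
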